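# Online Learning with Dynamical Models: Not Knowing the Models in Advance Costs a Factor of Θ(log log T)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret in online convex optimization when the comparators are described by a sequence of contractive dynamical models. The Ader algorithm of Zhang, Lu and Zhou attains $O(\sqrt{T(1+P_T')})$ regret, where $P_T'$ is the deviation of the comparators from the models. This rate is tight for identity models, but can be far from optimal for others. We first determine the minimax regret of *every* model sequence, linear or not, up to universal constants. The answer is an explicit formula that measures how long perturbations survive, and one algorithm attains it without knowing $P_T'$. That algorithm inspects the models in advance, whereas Ader receives them one at a time. We prove that this difference matters: when the models arrive online, the best achievable ratio to the minimax regret is $\Theta(\log\log T)$. Up to an additive term, this ratio is attained with one gradient and $O(\log^2T)$ model evaluations per round.

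## 1 Introduction

Online convex optimization is a game of $T$ rounds. In round $t$, a learner picks $x_t$ in a convex set $\mathcal X$ and then pays a convex loss $f_t(x_t)$. In a changing environment, performance is measured by the dynamic regret against arbitrary comparators (Zinkevich, 2003):
$$R(u_1,\dots,u_T)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
Hall and Willett (2013) supply the learner with models $\Phi_t:\mathcal X\to\mathcal X$ and charge the comparators only for departing from them:
$$P_T'=\sum_{t=1}^{T-1}\|u_{t+1}-\Phi_t(u_t)\|.$$
For contractive models, Zhang, Lu and Zhou (2018, Theorem 5) prove that Ader has regret $O(\sqrt{T(1+P_T')})$. They conclude that this is optimal, because their lower bound applies when each $\Phi_t$ is the identity.

That argument concerns only the hardest models, and it leaves two questions open. First, how far can the bound be improved for the models that the learner is actually given? Second, Ader uses $\Phi_t$ only after playing $x_t$. Can an algorithm of this kind match one that is designed for the whole model sequence?

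We answer both questions for every budget on $P_T'$ of at least six times the diameter of $\mathcal X$. This floor plays the role of the "$1+$" in Ader's bound. Our contributions are as follows.

- We prove a lower bound for every contractive model sequence, and match it up to a universal constant for all budgets simultaneously. No dimension factor or logarithm is lost.
- We show that every algorithm that receives the models online exceeds this value by a factor of $\Omega(\log\log T)$ on some instance. This holds in one dimension, even with $T^{1/3}$ rounds of lookahead.
- We give an online algorithm that loses only a factor of $O(\log\log T)$, and a variant that needs only evaluations of the models.
- We identify the time-invariant models for which Ader's rate is optimal, and show that every rate $T^\theta(1+P_T')^{1-\theta}$ with $0\le\theta\le1/2$ is minimax for some model.

## 2 Related Work

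### 2.1 Static Regret

The minimax static regret for Lipschitz convex losses is $\Theta(\sqrt T)$ (Abernethy et al., 2008). Sequential Rademacher complexity describes minimax values in great generality (Rakhlin et al., 2015), but it must still be evaluated for each comparator class, and the class must be known in advance.

### 2.2 Dynamic Regret

Hall and Willett (2013) obtain $O(\sqrt T(1+P_T'))$ regret, which Zhang et al. (2018) improve to the bound above. For the ordinary path-length $P_T$, which corresponds to identity models, later work exploits smoothness (Zhao et al., 2020) and curvature (Baby and Wang, 2021; Li et al., 2026). These improvements restrict the losses. Ours come from the models and hold for all Lipschitz convex losses.

### 2.3 Comparator-Adaptive Regret

The closest upper bound is due to Jacobsen and Cutkosky (2022). On a bounded domain, it reads
$$\widetilde O\Big(1+P_T+\sqrt{(1+P_T)\textstyle\sum_t\|u_t\|}\Big).$$
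For the model $x\mapsto(1-\epsilon)x$, this implies the upper bound in Corollary 1(b) up to logarithmic factors. For general models, however, $P_T'$ does not control $P_T$.

We borrow four tools from the literature:

- the Prod update (Cesa-Bianchi et al., 2007);
- adding the predictions of several learners (Cutkosky, 2019);
- a reduction that enforces constraints (Cutkosky and Orabona, 2018; Cutkosky, 2020);
- a norm penalty that cancels a variance term, as in Jacobsen and Cutkosky (2022).

The averaging step in the proof of Theorem 3 is in the tradition of Cover (1965) and McMahan and Streeter (2012).

## 3 Our Methods

### 3.1 Assumptions

All norms are Euclidean, $T\ge16$, and *dyadic* means belonging to $\{1,2,4,\dots\}$. Hidden constants are universal unless stated otherwise.

**Assumption 1.** The losses are convex, with (sub)gradients of norm at most $G$ on $\mathcal X$.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.

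**Assumption 3.** For all $t\in[T]$ and $x,x'\in\mathcal X$, we have $\|\Phi_t(x)-\Phi_t(x')\|\le\|x-x'\|$.

For $\Phi=(\Phi_1,\dots,\Phi_T)$ and a budget $\tau$, the minimax regret is
$$V(\Phi,\tau)=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T}\ \sup_{u_1,\dots,u_T:\,P_T'\le\tau}\mathbb E\,R(u_1,\dots,u_T).$$
Here the learner may be randomized, and it knows $\Phi$ and $\tau$.

### 3.2 Motivations

The following example shows that Ader itself, and not merely its analysis, can be suboptimal. Take $\mathcal X=[-1,1]$, $\Phi_t(x)=x/2$ and $f_t(x)=(-1)^tx$, and start all of Ader's experts at $0$. The loss $c_t$ of the expert with step size $\eta\ge2/\sqrt T$ stays in $[0,\eta/2]$ and obeys $c_{t+1}=\frac12\min\{1,\eta-c_t\}\ge1/(2\sqrt T)$. Ader therefore has regret $\Omega(\sqrt T)$ against $u_t\equiv0$. Yet always playing $0$ guarantees regret $O(1+P_T')$ for this model.

What matters is how long a perturbation survives. Fix any $z_1\in\mathcal X$ and let $z_{t+1}=\Phi_t(z_t)$. The *height* of a point at time $t$ is its distance from $z_t$. An *orbit* on an interval $I=[s,e]$ is a sequence $y_s,\dots,y_{e+1}\in\mathcal X$ with $y_{t+1}=\Phi_t(y_t)$. Its height never increases. Define the *persistence* of $I$ by
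$$\rho(I)=\max_{\text{orbits }y\text{ on }I}\big(2\|y_{e+1}-z_{e+1}\|-\|y_s-z_s\|\big)\in[0,D].$$
It is positive exactly when some orbit keeps more than half of its height.

For dyadic $m$, an *$m$-window* is an interval $[(i-1)m+1,im]\subseteq[T]$. Let $N_m$ be the sum of $\rho(I)$ over all $m$-windows. Restricting orbits shows that $\rho(J)\ge\rho(I)$ whenever $J\subseteq I$. Hence
$$2N_{2m}\le N_m\le DT/m. \tag{1}$$
Our complexity measure is
$$\Lambda(\tau)=\max\Big\{1,\ \max_{m\text{ dyadic}}\sqrt{m\,\min\{m,\ \ln(1+N_m/\tau)\}}\Big\}. \tag{2}$$

**Theorem 1.** Under Assumptions 1–3, for every $\Phi$ and every $\tau\in[6D,TD]$,
$$V(\Phi,\tau)\ge G\tau\Lambda(\tau)/136.$$

By (1), $\tau\Lambda(\tau)\le\sqrt{TD\tau}$ in this range, which is Ader's rate.

### 3.3 The Basic Approach

We first match Theorem 1 when the models are known in advance. Rescale the losses so that $G=1$. The method has two building blocks.

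**Projection rule.** Given an *offset* $p_t\in\mathbb R^d$, play $x_t=\Pi_{\mathcal X}[z_t+p_t]$ and obtain a subgradient $g_t$ at $x_t$. Let $\nu_t$ be the unit vector along $z_t+p_t-x_t$, or zero if that vector vanishes. The *feedback* is
$$b_t=-g_t+\min\{0,\langle g_t,\nu_t\rangle\}\,\nu_t.$$

**Bets.** A bet on directions $v_t$ has an initial weight $w_0\in(0,1]$ and a rate $\beta>0$. With current weight $w_t$, it contributes $w_tv_t$ to the offset, and then sets $w_{t+1}=w_t(1+\beta\langle b_t,v_t\rangle)$. Its *gain* is $\sum_tw_t\langle b_t,v_t\rangle$, and its *stake* is $w_0/\beta$.

**Meta-algorithm.** Let $\mathcal H$ be the set of dyadic $\lambda\in[2,4\sqrt T]$.

> **Algorithm 1.** For each $\lambda\in\mathcal H$, start an expert $E^\lambda$ and a bet with $w_0=1$ and $\beta=1/(\lambda D)$. In round $t$:
> 1. Receive $x_t^\lambda\in\mathcal X$ from each expert, and use $x_t^\lambda-z_t$ as the direction of its bet.
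> 2. Apply the projection rule for $f_t$ to the sum of the contributions. Update the bets with the feedback $b_t$.
> 3. Send each $E^\lambda$ the loss $\ell_t^\lambda(x)=\frac12\big(-\langle b_t,x-z_t\rangle+\|x-z_t\|/\lambda\big)$.

**Expert-algorithm.** Expert $E^\lambda$ cuts $[T]$ into *blocks* of $\lambda^2$ rounds, the last possibly shorter. It uses the radii
$$\mathcal S=\{jD/T:\ j\text{ dyadic},\ j\le4T^2\}.$$
Separately for each $r\in\mathcal S$, it divides each block into consecutive *stages*. In each round, it adds the contributions of the current stages over all radii and applies the projection rule for its own loss. Within an expert, $b_t$ denotes the expert's own feedback.

Each stage has a dyadic *scale* $m\in[\lambda,\lambda^2]$. Cutting the stage after every multiple of $m$ divides it into *pieces*, and each completed piece receives a *score*.

A stage of scale $\lambda$ is *idle*. It contributes zero, and the score of a piece $J$ is $\rho(J)$. A stage of larger scale is *active* and runs Algorithm 2. There, $\mathcal B_t$ is the ball of radius $r$ around $z_t$.

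> **Algorithm 2.** Set $\eta=r/\lambda$, and set $q_t=z_t$ in the first round of the stage. Start a bet with $w_0=e^{-4\lambda^2/m}$ and $\beta=\lambda/(36mr)$. For each piece $[s,e]$:
> 1. Set $y_s=q_s$.
> 2. For $t=s,\dots,e$, let $\alpha_t=2-(t-s+1)/m$ and bet on
> $$v_t=(q_t-z_t)+\alpha_t(q_t-y_t).$$
> Then set $q_{t+1}=\Phi_t\big(\Pi_{\mathcal B_t}\Pi_{\mathcal X}[q_t+\eta b_t]\big)$ and $y_{t+1}=\Phi_t(y_t)$.
> 3. Give the piece the score $\max\{0,\ 2\|y_{e+1}-z_{e+1}\|-\|y_s-z_s\|\}$.

The point $q_t$ is a localized version of Ader's expert, and $y_t$ is an orbit released from it. If $q_t$ stays high, then either the released orbits persist, which raises the scores, or $q_t$ separates from them. In the second case, the direction $q_t-y_t$ earns enough to pay for the variance of the bet.

It remains to choose the stages. Let $N_m(B)$ be the sum of $\rho$ over the $m$-windows inside a block $B$.

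**Advance schedule.** For radius $r$, block $B$ is a single stage. Its scale is the smallest dyadic $m\in[\lambda,\lambda^2]$ with $N_m(B)\le r$, or $\lambda^2$ if there is none.

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 with the advance schedule satisfies
$$R(u_1,\dots,u_T)=O\big(G\tau\Lambda(\tau)\big)$$
for every comparator sequence and every $\tau\ge\max\{6D,P_T'\}$. Consequently,
$$V(\Phi,\tau)=\Theta\big(G\tau\Lambda(\tau)\big)\quad\text{for all }\Phi\text{ and all }\tau\in[6D,TD].$$

### 3.4 An Online Approach

The advance schedule looks at future models. The next theorem shows that some loss is unavoidable without them.

**Theorem 3.** Let $\mathcal X=[0,1]$ and $G=1$, and let $T$ exceed a universal constant. Consider any randomized learner that, when choosing $x_t$, sees only the past losses and the models $\Phi_s$ with $s\le t+T^{1/3}$. There are fixed sequences of contractive models, linear losses and comparators with $P_T'\le1$ such that
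$$\mathbb E\,R(u_1,\dots,u_T)=\Omega\Big(\log\log T\cdot\big(V(\Phi,6)+T^{1/4}\big)\Big).$$

To match this bound, we change only the schedule.

**Online schedule.** For each block and radius, the first stage uses the largest dyadic scale $m\le\max\{\lambda,\lambda^2/\ln T\}$. A stage ends as soon as the scores of its completed pieces sum to more than $r$, or when the block ends. If the block continues, the next stage has twice the scale.

This schedule uses $\Phi_t$ only after $x_t$ is played. Moreover, experts with $\lambda>2\ln T$ have no idle stages, so they never compute $\rho$.

**Theorem 4.** Under Assumptions 1–3, the following hold for every comparator sequence and every $\tau\ge\max\{6D,P_T'\}$.

(a) Algorithm 1 with the online schedule has regret $O\big(\log\log T\cdot G\tau\Lambda(\tau)\big)$.

(b) If only the experts with $\lambda>2\ln T$ are kept, the regret is $O\big(\log\log T\cdot G\tau(\Lambda(\tau)+\log T)\big)$. Round $t$ then uses one gradient of $f_t$, and $O(\log^2T)$ projections and evaluations of $\Phi_t$. No other access to the models is needed.

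Thus the optimal worst-case ratio between the regret of an online algorithm and $V(\Phi,\tau)$ is $\Theta(\log\log T)$. The term $T^{1/4}$ in Theorem 3 shows that this factor remains necessary when the additive term in (b) is allowed.

### 3.5 Time-Invariant Models

When all models equal one map $\Phi$, formula (2) is easy to evaluate.

**Corollary 1.** Let $\tau\in[6D,TD]$.

(a) Let $z$ be a fixed point of $\Phi$, and let $\delta=\lim_n\max_{x\in\mathcal X}\|\Phi^n(x)-z\|$. Then $V=\Omega(G\sqrt{T\delta\tau})$. If $\delta=0$, then $V=o(G\sqrt{TD\tau})$ as $T/\tau\to\infty$. So Ader's rate is optimal for $\Phi$ exactly when the iterates of $\Phi$ do not shrink $\mathcal X$ to a point.

(b) Let $\mathcal X$ be the unit ball and $\Phi(x)=Mx$ with $\|M\|\le1$. If $L=\min\{n\ge1:\|M^n\|\le1/2\}$ is finite, then
$$V=\Theta\Big(G\tau\min\Big\{L,\ \sqrt{L\ln\big(1+T/(L\tau)\big)}\Big\}\Big).$$

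(c) Let $\mathcal X=[0,1]$ and $\Phi(x)=x(1+x^a)^{-1/a}$ with $a>0$. Then $V=\Theta(GT^\theta\tau^{1-\theta})$ with $\theta=a/(2a+2)$, where the constants depend on $a$.

## 4 Analysis

Throughout this section, $G=1$ and $u_{T+1}=\Phi_T(u_T)$.

### 4.1 Proof of Theorem 1

We use losses $f_t(x)=-\epsilon_t\langle a_t,x-z_t\rangle$, where the $\epsilon_t$ are independent uniform signs and the $a_t$ are fixed vectors of norm at most $1$. Unspecified $a_t$ are zero. Every learner has expected loss zero. It therefore suffices to construct random comparators that always satisfy $P_T'\le\tau$ and have a large expected gain $-\sum_tf_t(u_t)$.

Our comparators follow orbits on some disjoint intervals and equal $z_t$ elsewhere. By the triangle inequality, each orbit adds at most the sum of its initial and final heights to $P_T'$.

**Step 1: $V\ge\tau/8$.** In each of the first $\lfloor\tau/D\rfloor$ rounds, choose a point of height $D/2$. One exists because $\mathcal X$ is convex with diameter $D$. Let $a_t$ be the unit vector from $z_t$ toward this point, and visit the point when $\epsilon_t=1$. Each round costs at most $D$ and gains $D/4$ in expectation.

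**Step 2: scales with $N_m\ge\tau$.** On the $i$-th $m$-window $I_i$, take an orbit $y$ attaining $\rho(I_i)$, and let $h_i$ be its final height. Its initial height is $2h_i-\rho(I_i)$, which lies in $[h_i,2h_i]$. So $h_i\ge\rho(I_i)$, and following this orbit costs at most $3h_i$.

When $h_i>0$, set $a_t=h_i(y_t-z_t)/\|y_t-z_t\|^2$ for $t\in I_i$. Following the orbit then gains $h_iS_i$, where $S_i=\sum_{t\in I_i}\epsilon_t$. Define
$$H=\sum_ih_i\ge N_m,\qquad k=\lceil\log_2(12H/\tau)\rceil,$$
and let $k'$ be the largest dyadic number not exceeding $\min\{k,m\}$.

Split $I_i$ into $k'$ equal groups. Let $E_i$ be the event that every group has a positive sign sum, with ties broken by fair coins, and that $k-k'$ further coins all show heads. Then $\Pr(E_i)=2^{-k}\in[\tau/(24H),\tau/(12H)]$. Khintchine's inequality states that $\mathbb E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$, so
$$\mathbb E[S_i\mid E_i]\ge\sqrt{mk'/2}\ge\tfrac12\sqrt{m\min\{k,m\}}.$$

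Follow the $i$-th orbit if $E_i$ holds and $\sum_{j<i}3h_j\mathbf 1_{E_j}\le\tau/2$. The total cost is at most $\tau/2+3D\le\tau$. The sum in the second condition is independent of $(S_i,E_i)$ and has mean at most $\tau/4$. By Markov's inequality, that condition holds with probability at least $1/2$. Therefore
$$V\ge\frac{\tau}{96}\sqrt{m\min\{k,m\}},\qquad\text{where }k\ge\max\{1,\ln(1+N_m/\tau)\}. \tag{3}$$

**Step 3: scales with $N_m<\tau$.** The corresponding term of (2) is at most $\sqrt{mN_m/\tau}$. If this is below $1$, Step 1 suffices. Otherwise, let $m'\le m$ be the largest dyadic number not exceeding $mN_m/\tau$. By (1), $N_{m'}\ge mN_m/m'\ge\tau$. Applying (3) at scale $m'$ gives
$$V\ge\frac{\tau\sqrt{m'}}{96}\ge\frac{\tau}{136}\sqrt{mN_m/\tau}.\qquad\blacksquare$$

### 4.2 Proof of Theorems 2 and 4

We begin with the known guarantees of the two building blocks, and include their short proofs.

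**Lemma 1.** If $\|g_t\|\le1$, the projection rule satisfies $\|b_t\|\le1$ and
$$\langle g_t,x_t-u\rangle\le\langle b_t,u-z_t\rangle-\langle b_t,p_t\rangle\quad\text{for all }u\in\mathcal X.$$

*Proof.* With $\hat x=z_t+p_t$, the right side equals $\langle-b_t,\hat x-u\rangle$. If $\langle g_t,\nu_t\rangle\ge0$, then $-b_t=g_t$ and $\langle g_t,\hat x-x_t\rangle\ge0$, which proves the claim. Otherwise, $-b_t$ is the component of $g_t$ orthogonal to $\nu_t$, and
$$\langle-b_t,\hat x-u\rangle=\langle g_t,x_t-u\rangle+|\langle g_t,\nu_t\rangle|\,\langle\nu_t,x_t-u\rangle.$$
The last inner product is nonnegative because $x_t$ is the projection of $\hat x$. ∎

**Lemma 2.** If $\|b_t\|\le1$ and $\beta\|v_t\|\le1/2$ for all $t$, the gain of a bet is at least
$$\max\Big\{-\frac{w_0}{\beta},\ \ \sum_t\langle b_t,v_t\rangle-\beta\sum_t\|v_t\|^2-\frac1\beta\ln\frac1{w_0}\Big\}.$$

*Proof.* The gain telescopes to $(w-w_0)/\beta$, where $w>0$ is the final weight. This gives the first bound. For the second, use $w-w_0\ge w-1\ge\ln w$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

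Fix the comparators and $\tau\ge\max\{6D,P_T'\}$, and write $\Lambda=\Lambda(\tau)$. Let $\kappa=1$ for the advance schedule and $\kappa=2+\log_2\ln T$ for the online schedule. The following guarantee for the experts is proved in Section 4.3.

**Lemma 3.** Let $\lambda\in\mathcal H$ with $\lambda>\Lambda$. Then $\sum_t\|u_t-z_t\|\le8\lambda^2\tau$. Moreover, on any convex losses $\ell_t$ with subgradients of norm at most $1$, expert $E^\lambda$ satisfies
$$\sum_t\big(\ell_t(x_t^\lambda)-\ell_t(z_t)\big)\le\frac{74\tau\Lambda^2}{\lambda},\qquad\sum_t\big(\ell_t(x_t^\lambda)-\ell_t(u_t)\big)\le2624\,\kappa\lambda\tau.$$

Let $\Gamma_\lambda$ be the gain of the meta-algorithm's bet on $E^\lambda$, and let $U=\sum_t\langle b_t,u_t-z_t\rangle$. By convexity and Lemma 1, the regret is at most $U-\sum_\lambda\Gamma_\lambda$. Since $\|x_t^\lambda-z_t\|\le D$, Lemma 2 gives
$$\Gamma_\lambda\ge\max\Big\{-\lambda D,\ -2\sum_t\ell_t^\lambda(x_t^\lambda)\Big\}. \tag{4}$$

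Let $\lambda_*$ be the smallest parameter in use that exceeds $\Lambda$. It exists because $\Lambda\le\sqrt T$ and $\ln T\le\sqrt T$. We bound the gains in three groups.

- For $\lambda<\lambda_*$, the first bound in (4) shows that the gains sum to at least $-\lambda_*D$.
- For $\lambda>\lambda_*$, Lemma 3 and $\ell_t^\lambda(z_t)=0$ give $\Gamma_\lambda\ge-148\tau\Lambda^2/\lambda$. These gains sum to at least $-148\lambda_*\tau$.
- For $\lambda_*$, Lemma 3 gives
$$\Gamma_{\lambda_*}\ge-2\sum_t\ell_t^{\lambda_*}(u_t)-5248\kappa\lambda_*\tau\ge U-8\lambda_*\tau-5248\kappa\lambda_*\tau.$$

The regret is therefore at most $5405\,\kappa\lambda_*\tau$. With all experts in use, $\lambda_*\le2\Lambda$, which proves Theorem 2 and Theorem 4(a). In Theorem 4(b), $\lambda_*\le2\max\{\Lambda,2\ln T\}$. There are $O(\log T)$ experts with $O(\log T)$ radii each, which gives the stated cost per round. ∎

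### 4.3 Proof of Lemma 3

**Comparator heights.** For $I=[s,e]$, define
$$P(I)=\sum_{t\in I}\|u_{t+1}-\Phi_t(u_t)\|,\qquad A(I)=\|u_s-z_s\|+P(I).$$
By Assumption 3, the height of $u_t$ is at most $A(I)$ for $s\le t\le e+1$. Likewise, $A(J)\le A(I)$ for $J\subseteq I$.

Let $J_1,\dots,J_k$ partition $I$ into consecutive intervals, and let $\xi_i$ be the height of the comparator at the start of $J_i$. The orbit started there has final height at most $(\xi_i+\rho(J_i))/2$, and it ends within distance $P(J_i)$ of the comparator. Hence $\xi_{i+1}\le(\xi_i+\rho(J_i))/2+P(J_i)$. Summing over $i<k$ gives $\sum_i\xi_i\le2A(I)+\sum_{i<k}\rho(J_i)$, and so
$$\sum_{i=1}^kA(J_i)\le3A(I)+\sum_{i<k}\rho(J_i). \tag{5}$$

For dyadic $m>\Lambda$, definition (2) forces $\ln(1+N_m/\tau)\le\Lambda^2/m$. Thus
$$N_m\le\tau\big(e^{\Lambda^2/m}-1\big)\le\tau\,\frac{\Lambda^2}{m}\,e^{\Lambda^2/m}. \tag{6}$$
In particular, $N_{\lambda^2}\le2\tau$. Applying (5) to the partition of $[T]$ into blocks, with $A([T])\le2\tau$, yields
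$$\sum_BA(B)\le8\tau. \tag{7}$$
Blocks have at most $\lambda^2$ rounds, so the first claim of the lemma follows.

**Properties of the schedules.** The score of a piece $J$ is at most $\rho(J)$. The first piece of an active stage has score zero, and an idle stage always starts at the beginning of a block. So any piece with positive score that ends before its block does is an $m$-window. Both schedules therefore have the following properties, for each block $B$ and radius $r$.

- **(S1)** In each stage, the scores of all pieces but the last sum to at most $r$.
- **(S2)** If an active stage has scale $m$, then either $r<N_{m/2}(B)$, or it is the first stage and $m\le\lambda^2/\ln T$.
- **(S3)** There are at most $\kappa$ stages, and their scales are distinct.

The key estimate concerns a single stage. It is proved in Section 4.4.

**Lemma 4.** An active stage has gain at least $-36\lambda re^{-4\lambda^2/m}$. If $A(B)\le r$, then every stage $K\subseteq B$ of radius $r$, idle or active, has gain at least
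$$\sum_{t\in K}\langle b_t,u_t-z_t\rangle-150\lambda r.$$

**Total stakes.** Let $Q$ be the sum of $36\lambda re^{-4\lambda^2/m}$ over all active stages of the expert.

There are at most $T$ blocks, and the radii sum to at most $8TD$. Stages in the second case of (S2) thus contribute at most $288\lambda D/T^2$. This is at most $48\tau/\lambda$, since $\lambda^2\le16T$, $T\ge16$ and $\tau\ge6D$.

In the first case of (S2), put $\mu=m/2\in[\lambda,\lambda^2/2]$. The radii below $N_\mu(B)$ sum to at most $2N_\mu(B)$. By (6) and $\Lambda<\lambda$, these stages contribute at most
$$72\lambda\sum_\mu N_\mu e^{-2\lambda^2/\mu}\le\frac{72\tau\Lambda^2}{\lambda}\sum_{j\ge1}2^je^{-2^j}\le\frac{26\tau\Lambda^2}{\lambda}.$$
Hence $Q\le74\tau\Lambda^2/\lambda$.

**Regret.** By Lemmas 1 and 4, the regret against $z_1,\dots,z_T$ is at most $Q$.

For the comparators $u_t$, let $r_B$ be the smallest radius that is at least $A(B)$. It exists because $A(B)\le2TD$. Since $r_B\le2A(B)+D/T$, inequality (7) gives $\sum_Br_B\le17\tau$. Apply the second part of Lemma 4 to the stages of radius $r_B$ in each block $B$, and the first part to all other active stages. By Lemma 1 and (S3), the regret is at most
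$$150\cdot17\,\kappa\lambda\tau+Q\le2624\,\kappa\lambda\tau.\qquad\blacksquare$$

### 4.4 Proof of Lemma 4

An idle stage has gain zero. If $A(B)\le r$, then (5) and (S1) give $\sum_{t\in K}\|u_t-z_t\|\le\lambda(3r+r)$, which proves the claim for it.

Now consider an active stage. Projection onto $\mathcal B_t$ moves a point toward $z_t$, so it preserves membership in $\mathcal X$. Hence $q_t,y_t\in\mathcal X\cap\mathcal B_t$ throughout the stage. It follows that $\|v_t\|\le5r$ and $\beta\|v_t\|\le1/2$, so Lemma 2 applies. The first claim holds because $1/\beta\le36\lambda r$.

For the second claim, note that every $y\in\mathcal X\cap\mathcal B_t$ satisfies
$$\|q_{t+1}-\Phi_t(y)\|^2\le\|q_t-y\|^2+2\eta\langle b_t,q_t-y\rangle+\eta^2, \tag{8}$$
and that $\eta^2|K|\le r^2$.

**The gain of $q_t-z_t$.** Since $A(K)\le r$, we may take $y=u_t$ in (8). The points $q_{t+1}$, $u_{t+1}$ and $\Phi_t(u_t)$ all lie in $\mathcal B_{t+1}$, so
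$$\|q_{t+1}-u_{t+1}\|^2\le\|q_{t+1}-\Phi_t(u_t)\|^2+4r\|u_{t+1}-\Phi_t(u_t)\|.$$
Telescoping gives
$$\sum_{t\in K}\langle b_t,u_t-q_t\rangle\le\frac{r^2+4r^2+r^2}{2\eta}=3\lambda r. \tag{9}$$

**The gain of $q_t-y_t$.** Let the pieces be $J_1,\dots,J_k$. Write $\delta_t=\|q_t-y_t\|$, which vanishes at the start of each piece. Let $\Delta_i$ be the distance between $q$ and $y$ after the last update of $J_i$, before $y$ is reset.

Take $y=y_t$ in (8), multiply by $\alpha_t$, and sum by parts within each piece. The weights $\alpha_t$ lie in $[1,2]$ and decrease by $1/m$ per round, so
$$\mathcal E:=\sum_i\Delta_i^2+\frac1m\sum_{t\in K}\delta_t^2\le2\eta\sum_{t\in K}\alpha_t\langle b_t,q_t-y_t\rangle+2r^2.$$
Equivalently,
$$\sum_{t\in K}\alpha_t\langle b_t,q_t-y_t\rangle\ge\frac{\lambda\mathcal E}{2r}-\lambda r. \tag{10}$$

**The variance.** Let $H_i$ be the height of $q$ at the start of $J_i$, and let $\sigma_i$ be the score of $J_i$. Then $H_1=0$ and
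$$H_{i+1}\le\tfrac12(H_i+\sigma_i)+\Delta_i.$$
By (S1), $\sum_{i<k}\sigma_i\le r$. The triangle inequality in $\ell_2$ gives $\|H\|_2\le\frac12\|H\|_2+\frac r2+\|\Delta\|_2$, and therefore
$$\sum_iH_i^2\le2r^2+8\sum_i\Delta_i^2.$$
For $t\in J_i$ we have $v_t=(y_t-z_t)+(1+\alpha_t)(q_t-y_t)$, so $\|v_t\|^2\le2H_i^2+18\delta_t^2$. Summing over the stage,
$$\beta\sum_{t\in K}\|v_t\|^2\le\beta m\,(4r^2+18\mathcal E)=\frac{\lambda r}{9}+\frac{\lambda\mathcal E}{2r}. \tag{11}$$

Substitute (9), (10) and (11) into Lemma 2, and note that $\beta^{-1}\ln(1/w_0)=144\lambda r$. The terms containing $\mathcal E$ cancel. The remaining deficit is $(3+1+\frac19+144)\lambda r\le150\lambda r$. ∎

### 4.5 Proof of Theorem 3

We use losses $f_t(x)=-b_tx$ with $b_t\in\{-1,0,1\}$, and call $\sum_tb_tx_t$ the learner's gain. Each model is either the identity or the zero map, which we call a *reset*. Because the losses are linear, replacing each play by its mean preserves the expected regret on every fixed input. We may thus assume that the learner is deterministic, and build the input by simulating it.

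Let $n$ be the largest dyadic number not exceeding $\sqrt T$, and let
$$J=\big\lfloor\log_4\big(\tfrac1{26}\log_2T\big)\big\rfloor.$$
For $J\le j\le2J$, define
$$k_j=2^j,\qquad m_j=n/k_j,\qquad\varepsilon_j=\sqrt n\,2^{-10k_j}.$$
For large $T$, we have $J\ge4$, $k_j^2\le n$ and $m_j>T^{1/3}$.

We need one tail estimate. By the Paley–Zygmund inequality and symmetry, a sum of $L$ uniform signs is at least $\sqrt L/2$ with probability at least $3/32$. Splitting $m_j$ signs into $k_j$ equal groups shows that
$$\Pr\big(\text{their sum is at least }\sqrt n/2\big)\ge2^{-4k_j}. \tag{12}$$

**One run.** A *run* passes through phases $j=2J,2J-1,\dots,J+1$, and may stop early. Phase $j$ consists of $m_j$ rounds with $b_t=\pm1$, followed by $m_j$ rounds with $b_t=0$. The last round of the run is a reset, and all its other models are the identity. Since $m_j>T^{1/3}$, the plays in the signed rounds of a phase do not depend on whether the run stops after that phase.

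We maintain the invariant that, at the start of phase $j$, the learner's gain in the current run is at most $\varepsilon_j$. Let $Y$ be this gain at the end of the phase, viewed as a function of the $m_j$ signs. Under uniform signs, $\mathbb EY\le\varepsilon_j$. There are two cases.

1. Some choice of signs gives $Y\le-\varepsilon_j$. We use it and stop the run after this phase. Such a run has *type $j$*.
2. Otherwise, $Y+\varepsilon_j$ is positive and has mean at most $2\varepsilon_j$. By (12), some choice of signs has sum at least $\sqrt n/2$ and satisfies $Y\le2\varepsilon_j2^{4k_j}\le\varepsilon_{j-1}$. We use it, and the invariant is preserved.

A run is *full* if the second case occurs in all $J$ phases.

**The whole input.** Repeat runs until one is full, or until the learner's total gain at the end of a run is at most $-J\sqrt n$. Fill the remaining rounds with resets and zero losses.

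There are at most $J\sqrt n/\varepsilon_j\le2^{11k_j}$ runs of type $j$. Hence, for every $k\ge1$,
$$\#\{\text{runs that are full, or of a type }j\text{ with }k_j\le k\}\le1+2\cdot2^{11k}\le2^{13k}. \tag{13}$$
A run of type $j$ has fewer than $4m_j$ rounds, and every run has at most $n$ rounds. The construction therefore needs at most $n2^{13k_{2J}}\le T$ rounds.

**The regret is large.** If no run is full, the regret against $u_t\equiv0$ is at least $J\sqrt n$. Otherwise, let $u_t=1$ during the full run and $u_t=0$ elsewhere, so that $P_T'\le1$. These comparators gain at least $J\sqrt n/2$, while the learner's total gain is at most $\varepsilon_J\le\sqrt n$. In both cases, the regret is at least $J\sqrt n/4$.

**The minimax regret is small.** Take $z_t\equiv0$. A window has persistence $1$ if it contains no reset, and $0$ otherwise. So $N_m=0$ for $m>n$.

For dyadic $m\le n$, put $k=2n/m$. An $m$-window without a reset lies in a run that is full or has a type $j$ with $4m_j>m$, and the latter implies $k_j\le k$. By (13), $N_m\le(n/m)2^{13k}\le2^{14k}$. Consequently,
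$$m\ln(1+N_m/6)\le14mk\ln2\le20n.$$
Thus $\Lambda(6)\le5\sqrt n$, and Theorem 2 gives $V(\Phi,6)=O(\sqrt n)$. The theorem follows because $J=\Omega(\log\log T)$ and $\sqrt n\ge T^{1/4}/2$. ∎

### 4.6 Proof of Corollary 1

A fixed point $z$ exists by Brouwer's theorem. Take $z_t\equiv z$, with $z=0$ in parts (b) and (c). Every $m$-window then has the same persistence $\rho_m$, and $N_m=\lfloor T/m\rfloor\rho_m$.

**(a)** Let $\delta_n=\max_x\|\Phi^n(x)-z\|$, which decreases to $\delta$. For every $n$, we have $2\delta_{n+m}-\delta_n\le\rho_m\le\delta_m$. Hence $\delta\le\rho_m\le\delta_m$.

For the largest dyadic $m\le DT/\tau$, we get $N_m/\tau\ge\delta/(2D)$, and so $\Lambda^2\ge T\delta/(8\tau)$. Conversely, for every $n\ge1$, treating the scales $m\le n$ and $m>n$ separately gives $\Lambda^2\le\max\{n^2,T\delta_n/\tau\}$. If $\delta=0$, this shows that $\Lambda^2=o(T/\tau)$.

**(b)** Here $\rho_m=\max\{0,2\|M^m\|-1\}$, which vanishes for $m\ge L$. For $2m<L$, we have $\|M^m\|^2\ge\|M^{2m}\|>1/2$, so $\rho_m\ge\sqrt2-1$. Let
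$$F(m)=\min\Big\{m,\sqrt{m\ln\big(1+T/(m\tau)\big)}\Big\}.$$
Then $F$ is nondecreasing, $F(m)/m$ is nonincreasing, and $F(1)=\Omega(1)$. Also $F\le\sqrt{T/\tau}=O(F(T))$.

It follows that $\Lambda\le\max\{1,F(L)\}=O(F(L))$. The reverse bound is immediate for $L\le4$. For $L>4$, it follows by taking the largest dyadic $m\le\min\{L/4,T\}$ in (2).

**(c)** We have $0<\Phi'\le1$ and $\Phi^m(x)=x(1+mx^a)^{-1/a}$. So $\rho_m\le m^{-1/a}$. Starting from $x=cm^{-1/a}$, with $c$ small enough in terms of $a$, shows that $\rho_m\ge x/2$.

Let $m_*=(T/\tau)^{a/(a+1)}$. For all $m$,
$$m\ln(1+N_m/\tau)\le m\ln\big(1+(m_*/m)^{1+1/a}\big)\le(1+1/a)\,m_*.$$
At the largest dyadic $m\le m_*$, we have $N_m/\tau=\Omega(1)$. Thus $\Lambda=\Theta(\sqrt{m_*})$.

In each part, Theorem 2 converts the estimate of $\Lambda$ into the claim. ∎

## 5 Conclusion and Future Work

For any contractive models, Ader's bound can be improved to $G\tau\Lambda(\tau)$, and no further beyond a constant factor. If the models arrive online, as they do for Ader, an extra factor of $\Theta(\log\log T)$ is sufficient, and it is necessary in the worst case.

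Three questions remain. Our characterization does not cover budgets below $6D$. We do not know the best additive term for algorithms that can only evaluate the models, as in Theorem 4(b). Finally, it would be interesting to find the analogue of (2) for strongly convex losses.
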